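# ON THE MEAN OSCILLATION OF MARGINAL VALUE FUNCTIONS UNDER THE JOINT MANGASARIAN–FROMOVITZ CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoffmann and Geletu showed that the Mangasarian–Fromovitz condition, imposed jointly on the parameter and the decision variable, makes the feasible set map of an inequality system lower robust. The marginal value function may still jump, and we ask by how much. We consider finite-dimensional problems with locally bounded feasible sets and finitely many equations and inequalities satisfying the joint condition. Let $d$ be the number of variables minus the number of equations, and let the data be of class $C^s$ with $s>d+2$. We prove that the oscillation over balls of radius $r$ of the marginal function, truncated at any finite level, is $O(r)$ locally in the mean. Hence the truncated function is locally of bounded variation, and its discontinuities have $\sigma$-finite measure in codimension one. With one equation or one parameter, $s>d+1$ suffices, and without equations $C^1$ suffices. Neither of the two thresholds can be lowered. The proof rests on a Sard-type estimate for the boundary of the image of a smooth map.

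**Keywords:** marginal value function; robust set-valued map; Mangasarian–Fromovitz constraint qualification; bounded variation; Minkowski content; quantitative Sard theorem.

**Mathematics Subject Classification:** 90C31, 49J53, 26B30, 58K05.

## 1. Introduction

Robust sets and functions were introduced by Chew and Zheng [4] in order to minimize discontinuous functions by integration. Hoffmann and Geletu [10] carried this analysis over to feasible set maps and marginal functions. We study these objects in the form

$$B(x)=\{t\in\mathbb R^m\mid g(x,t)=0,\ h(x,t)\le0\},\qquad \varphi(x)=\inf_{t\in B(x)}\psi(x,t),$$

with $x\in\mathbb R^n$ and $q$ equations, and we put $d=m-q$. If $B$ is locally bounded and the Mangasarian–Fromovitz constraint qualification (MFCQ) holds with respect to $t$, then $\varphi$ is locally Lipschitz on its domain (Gauvin and Dubeau [9]). In [10, Definition 6.28] the MFCQ is required only with respect to the pair $(x,t)$. For $q=0$ this gives lower robustness of $B$ and upper robustness of $\varphi$ [10, Theorems 6.29 and 5.1]. Equations are excluded there.

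The joint condition allows jumps, as the problem of maximizing $t$ subject to $(t^2-1)^2+t\le x$ shows. Robustness does not limit their size or number, since a robust function may be discontinuous on a set of positive measure. For a method that integrates $\varphi$, it is natural to ask *how discontinuous the joint MFCQ allows $\varphi$ to be*. Assuming this condition and local boundedness of $B$, and truncating $\varphi$ at a finite level, the aims of this paper are:

- to show that the oscillation of $\varphi$ at scale $r$ is $O(r)$ locally in the mean, for $C^s$ data with $s>d+2$, for $s>d+1$ if $\min\{n,q\}=1$, and for $C^1$ data if $q=0$ (Theorem 4.1);
- to deduce, under the same assumptions, that $\varphi$ is locally of bounded variation and that $B$ is continuous outside a set of $\sigma$-finite $(n-1)$-dimensional measure (Corollary 4.2, Theorem 5.1); and
- to show that the thresholds cannot be lowered, and to find the best exponent of $r$ below the threshold when $n,q\ge2$ (Theorem 6.1).

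For perturbations of all right-hand sides the joint MFCQ is automatic, so the results then hold with no constraint qualification.

The usual approach to such questions is Sard's theorem (see [2] for its sharp form). If the active gradients are linearly independent in $(x,t)$, the unstable parameters are critical values of maps from manifolds of dimension at most $n+d$. By Yomdin's quantitative theorem [16], their $r$-neighborhood has measure $O(r^{1-(d+1)/s})$. This exponent is best possible for critical values, so that route does not give $O(r)$ for any $s$. We estimate instead the *boundary* of the image and obtain $O(r)$ for $s>d+2$, and $O(r^{2-(d+2)/s})$ for $s<d+2$. The latter is the exponent known for points of corank at least two [8, 3.4.3], [16]. Thus the points of corank one, which can produce far more critical values, add only $O(r)$ to the boundary.

For semialgebraic maps, exceptional sets of codimension one were obtained by Ioffe [11] and by Daniilidis and Pang [5]. Averaged bounds for the number of components of fibers go back to Kronrod, Vitushkin [14] and Yomdin [17]. For very smooth maps of a ball they yield finite perimeter of the image by slicing. Slicing disregards null sets, however, and gives no bound on the oscillation. To our knowledge, the $O(r)$ estimate with equations is new even for $C^\infty$ data.

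We borrow from [16] the replacement of a map by its Taylor polynomials on small cubes. An adaptive dyadic version of this method appears in [3]. The new step is Lemma 3.6, which moves an extremal point to a neighboring fiber with a controlled change of height. Section 8 lists the results in a table.

## 2. Preliminaries

We write $\mathbf B$ for the open Euclidean unit ball, $|E|$ for the Lebesgue measure of a set, $\mathcal H^{n-1}$ for Hausdorff measure, and $v^+$ for the componentwise positive part of a vector. The letter $C$ denotes constants that may change from line to line.

**Definition 2.1** (class $C^s$). Let $s=k+\alpha>1$, with $k$ an integer and $0<\alpha\le1$. A map is of *class $C^s$* if its derivatives of order $k$ exist and are locally $\alpha$-Hölder. The symbol $C^1$ has its usual meaning.

**Definition 2.2** (oscillation). For a real function $f$ put
$$\operatorname{osc}(f;x,r)=\sup_{x+r\mathbf B}f-\inf_{x+r\mathbf B}f .$$

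The integral of this quantity over $x$ is, up to normalization, the averaged modulus of Sendov and Popov [13]. For $d\ge0$, $\kappa\in\{0,1,2\}$ and small $r>0$ we put

$$\omega(r)=\begin{cases}r,&\kappa=0\ \text{ or }\ s>d+\kappa,\\ r\log(1/r),&\kappa\ge1,\ s=d+\kappa,\\ r^{\,2-(d+\kappa)/s},&\kappa\ge1,\ s<d+\kappa.\end{cases}\tag{1}$$

A collection of sets has *bounded complexity* if its members are fibers of one semialgebraic set. By the Tarski–Seidenberg theorem this holds for sets defined by a fixed first-order formula with real parameters. We use the following standard facts [6]:

- The sets of such a collection have a bounded number of connected components.
- Selections can be chosen with bounded complexity.
- A semialgebraic map on an open set is $C^1$ on an open subset of full measure.
- Functions of one variable with bounded complexity are piecewise monotone, with a bounded number of pieces.

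In the next two lemmas $C$ depends only on the collection.

**Lemma 2.3** (cf. [11, Proposition 6]). *Let $W\subset\mathbb R^\ell\times[-10,10]^L$ have bounded complexity, and let its projection to $\mathbb R^\ell$ contain a ball of radius $e$. Then there are a point $c$ and a $C^1$ map $\sigma$ near $c$, with graph in $W$, such that $\|D\sigma(c)\|\le C/e$.*

**Proof.** Take a selection $\sigma$ of bounded complexity on a cube of side $e/\sqrt\ell$ inside the ball. On each line parallel to an axis, each component $\sigma_j$ is bounded by $10$ and has a bounded number of monotone pieces. Hence the integral of $|\partial_i\sigma_j|$ over the cube is at most $Ce^{\ell-1}$. Choose a point near which $\sigma$ is $C^1$ and at which $\sum_{i,j}|\partial_i\sigma_j|$ is at most its mean. ∎

**Lemma 2.4.** *Let $\Sigma\subset\mathbb R^\ell$ have bounded complexity and diameter at most $a$, and let it contain no ball of radius $e$. Then $|\Sigma+e\mathbf B|\le Ce(a+e)^{\ell-1}$.*

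**Proof.** Every point of $\Sigma$ is within $e$ of $\partial\Sigma$, and $\partial\Sigma$ lies in the zero set of a nonzero polynomial of bounded degree. By Wongkew's theorem [15], the $2e$-neighborhood of the part of such a zero set inside a ball of radius $a$ has measure at most $Ce(a+e)^{\ell-1}$. ∎

## 3. The boundary of a smooth image

**Theorem 3.1** (boundary of an image). *Let $U\subset\mathbb R^N$ be open, $F:U\to\mathbb R^{\ell+1}$ and $h:U\to\mathbb R^p$, where $\ell\ge1$ and $d=N-\ell-1\ge0$. Put $K=\{z\in U\mid h(z)\le0\}$ and let $\kappa\in\{0,1,2\}$. Suppose that*

1. *$F$ and $h$ are $C^1$ if $\kappa=0$, and $C^s$ with $s>1$ otherwise;*
2. *for each $z\in K$ there is $\xi$ with $Dh_j(z)\xi<0$ whenever $h_j(z)=0$;*
3. *if $\kappa<2$, then $\operatorname{rank}DF\ge\ell+1-\kappa$ on $K$.*

*Let $K_0\subset K$ be compact and $Z=\{z\in K_0\mid F(z)\notin\operatorname{int}F(K)\}$. Then $|F(Z)+r\mathbf B|\le C\omega(r)$ for small $r$.*

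In particular, the image of a closed $N$-manifold under a $C^s$ map into $\mathbb R^{\ell+1}$ has a boundary of finite upper $\ell$-dimensional Minkowski content if $s>d+2$. The proof occupies the rest of this section.

### 3.1. Reductions

Shrinking $U$ around a piece of $K_0$ can only enlarge the corresponding part of $Z$. By compactness we may therefore assume that $U$ is a small ball around a point $z_0\in K$, and we drop the constraints that are inactive at $z_0$. Then there are a unit vector $\xi$ and $0<\theta\le1$ with

$$Dh_j\,\xi\le-\theta\quad\text{on }U\text{ for all }j.\tag{2}$$

Let $\kappa=0$. We may first change coordinates so that $F$ is a linear projection. By (2) there is an open truncated cone $\Gamma$ around $\xi$ with $K_0+\Gamma\subset K$. The open set $F(\Gamma)$ contains a truncated circular cone $\Gamma'$, and $F(Z)+\Gamma'\subset\operatorname{int}F(K)$. So no difference of two points of $F(Z)$ lies in $\Gamma'$. It follows that $F(Z)$ is covered by finitely many bounded Lipschitz graphs, which settles this case.

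From now on $\kappa\ge1$. If $\kappa=1$, the left kernel of $DF(z_0)$ is zero or a line. Rotate the target so that a vector spanning such a line has no zero entry. After shrinking $U$ and $\theta$, every map $G$ obtained by omitting one component of $F$ satisfies

$$|\lambda DG|\ge\theta|\lambda|\quad\text{on }U\text{ for all }\lambda\in\mathbb R^\ell\qquad(\kappa=1).\tag{3}$$

Let $z\in Z$. If the system $F(\cdot)=F(z)$, $h\le0$ satisfied the MFCQ at $z$, then $F(z)$ would be interior to $F(K)$ (Robinson [12]). Hence there is $(\nu,\mu)\ne0$ with
$$\nu DF(z)+\mu Dh(z)=0,\qquad \mu\ge0,\qquad \mu_jh_j(z)=0\ \text{ for all }j.$$
Applying this to $\xi$ gives $\theta|\mu|\le\|DF(z)\|\,|\nu|$, so $\nu\ne0$.

Split $Z$ into $\ell+1$ parts according to which $|\nu_i|$ is largest. It suffices to treat one part, again denoted by $Z$, say the one with $i=\ell+1$. Write $F=(G,f)$ with $f$ scalar. Dividing by $-\nu_{\ell+1}$, we find for each $z\in Z$ multipliers $\lambda,\mu$ with

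$$Df(z)=\lambda DG(z)+\mu Dh(z),\qquad|\lambda|,|\mu|\le M,\qquad\mu_j=0\ \text{ if }h_j(z)\ne0.\tag{4}$$

We take the constant $M\ge1$ so large that it also bounds $DF$ and $Dh$ on $U$, as well as their Hölder constants for the exponent $\min\{1,s-1\}$.

### 3.2. The polynomial model on a cube

Let $Q$ be a closed dyadic cube of side $\delta\le\delta_0$ and center $z_Q$ that meets $K_0$. Let $2Q$ and $3Q$ be its concentric dilates. Denote by $\tilde G,\tilde f,\tilde h$ the Taylor polynomials of degree $k$ at $z_Q$.

Fix $\Lambda\ge M+3$ such that, with $\varepsilon=\Lambda\delta^s$, each of $G-\tilde G$, $f-\tilde f$, $h-\tilde h$ is bounded on $3Q$ by $\varepsilon$, and its derivative by $\varepsilon/\delta$. Fix the dyadic number $\delta_0\le1$ so small that $3Q\subset U$ and
$$\gamma:=40\varepsilon/\delta\le\theta/2 .$$
Throughout, $0<r\le\delta^s$. Thus $(M+3)r\le\varepsilon<\delta/2$. Constants will not depend on $Q$, $r$ or the point $c$ below.

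Put $\eta_j=\max\{\tilde h_j,-3\varepsilon\}$, and introduce the metric

$$\rho(z,w)=\frac\varepsilon\delta|z-w|+|\eta(z)-\eta(w)|.$$

For $c\in\mathbb R^\ell$ let

$$S=\{z\in3Q\mid|\tilde h(z)^+|\le10\varepsilon\},\qquad T=\{z\in2Q\mid|\tilde h(z)^+|\le\varepsilon,\ |\tilde G(z)-c|\le4\varepsilon\}.$$

Let $R$ be the set of $z\in2Q$ with $|\tilde h(z)^+|\le\varepsilon$ for which there are $\lambda,\mu$ such that

$$|D\tilde f(z)-\lambda D\tilde G(z)-\mu D\tilde h(z)|\le\frac{6M\varepsilon}\delta,\qquad|\lambda|,|\mu|\le M,\qquad\mu_j=0\ \text{ if }\tilde h_j(z)<-2\varepsilon.$$

These three sets are compact and have bounded complexity. The map $\iota(z)=((z-z_Q)/\delta,\ \eta(z)/\varepsilon)$ sends $S$ into $[-10,10]^{N+p}$, and $\rho(z,w)\le2\varepsilon|\iota(z)-\iota(w)|$.

Near a point $z\in R$ we have $\mu\cdot\tilde h=\mu\cdot\eta$ for its multiplier $\mu$. Consequently,

$$|\tilde f(w)-\tilde f(z)|\le M|\tilde G(w)-\tilde G(z)|+7M\rho(z,w)\quad\text{for }z\in R\text{ and }w\text{ close enough to }z.\tag{5}$$

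**Lemma 3.2.** *If $z\in Z\cap Q$ and $|G(z)-c|\le r$, then $z+\tau\xi\in R\cap T$ for $0\le\tau\le r$.*

**Proof.** The point $w=z+\tau\xi$ lies in $2Q$, and $h(w)\le0$ by (2). Hence $|\tilde h(w)^+|\le\varepsilon$. Also $|\tilde G(w)-c|\le(M+1)r+\varepsilon\le2\varepsilon$, so $w\in T$.

Take the multipliers (4) of $z$. If $\mu_j\ne0$, then $\tilde h_j(w)\ge-Mr-\varepsilon\ge-2\varepsilon$. The equation in (4) holds at $w$ up to an error of at most $3M^2r^{\min\{1,s-1\}}\le3M\varepsilon/\delta$. Passing to the Taylor polynomials adds at most $3M\varepsilon/\delta$. Thus $w\in R$. ∎

**Definition 3.3** (good value). Put $A=200M/\theta$, and let $Y$ be $S$ or $R$. A point $z\in Y$ is *regular in $Y$* if, for each unit vector $v\in\mathbb R^\ell$, there are arbitrarily small $\tau>0$ and points $w\in Y$ with
$$\tilde G(w)=\tilde G(z)+\tau v,\qquad\rho(z,w)\le\tau/A.$$
The value $c$ is *good for $Q$* if, for both choices of $Y$, every $z\in Y$ with $|\tilde G(z)-c|\le11\varepsilon$ is regular in $Y$.

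**Lemma 3.4.** *The values that are not good for $Q$ form a set of measure at most $C\delta^{s+\ell-1}$.*

**Proof.** Let $Y'$ be the set of non-regular points of $Y$, and let $\Sigma=\tilde G(Y')$. These sets have bounded complexity, and $\operatorname{diam}\Sigma\le C\delta$.

Suppose $\Sigma$ contains a ball of radius $e$. Apply Lemma 2.3 to $\{(\tilde G(z),\iota(z))\mid z\in Y'\}$. We obtain a point $c$ and points $z(c')\in Y'$, defined for $c'$ near $c$, with
$$\tilde G(z(c'))=c',\qquad\rho(z(c),z(c'))\le C\varepsilon|c'-c|/e.$$
If $e\ge CA\varepsilon$, then $z(c)$ is regular in $Y$, a contradiction. Thus $\Sigma$ contains no ball of radius $CA\varepsilon$. By Lemma 2.4, its closed $11\varepsilon$-neighborhood has measure at most $C\varepsilon\delta^{\ell-1}$. ∎

### 3.3. Passing to a neighboring fiber

We say that $Q$ is *interior* if $\kappa=1$ and $h<0$ on $3Q$. We say that $Q$ is *settled for $c$* if it is interior or $c$ is good for it. For $c_0$ with $|c_0-c|\le2r$ define the residual

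$$u(z)=\big(|G(z)-c_0|^2+|h(z)^+|^2\big)^{1/2}.$$

Its zero set is the fiber $K\cap G^{-1}(c_0)$, and $u\le8\varepsilon$ on $T$. The next lemma uses the classical retraction argument of Łojasiewicz.

**Lemma 3.5** (retraction). *If $Q$ is settled for $c$, there is a continuous map $\Pi:T\to\{u=0\}$ that fixes $T\cap\{u=0\}$. If $Q$ is interior, then also $|\Pi(z)-z|\le2u(z)/\theta$.*

**Proof.** On the open set $O=\{z\in\operatorname{int}3Q\mid0<u(z)<9\varepsilon\}$ the function $u$ is $C^1$, and
$$Du=\lambda DG+\mu Dh,\qquad\lambda=\frac{G-c_0}u,\quad\mu=\frac{h^+}u,\quad|\lambda|^2+|\mu|^2=1.$$
If $Q$ is interior, then $\mu=0$, and (3) gives $|Du|\ge\theta>\gamma$.

Now let $c$ be good. We claim that $|Du|\ge\gamma$ on $O$. Suppose $|Du(z)|<\gamma$, and let $\lambda,\mu$ be the above vectors at $z$. Applying $Du(z)$ to $\xi$ gives $\theta|\mu|\le M|\lambda|+\theta/2$. Since $|\lambda|+|\mu|\ge1$, it follows that $|\lambda|\ge\theta/(4M)$.

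We have $z\in S$ and $|\tilde G(z)-c|\le11\varepsilon$, so $z$ is regular in $S$. Take $w$ as in Definition 3.3, with $v=\lambda/|\lambda|$ and $\tau$ small. Near $z$, the derivative of $\lambda\cdot\tilde G+\mu\cdot\tilde h$ has norm less than $\gamma+2\varepsilon/\delta=42\varepsilon/\delta$. Moreover $\mu\cdot\tilde h=\mu\cdot\eta$ near $z$, because $\mu_j>0$ implies $\tilde h_j(z)>-\varepsilon$. Therefore
$$|\lambda|\tau=\lambda\cdot(\tilde G(w)-\tilde G(z))\le42\rho(z,w)\le\frac{42\tau}A<\frac{\theta\tau}{4M}.$$
This contradiction proves the claim.

By a partition of unity there is a smooth vector field $V$ on $O$ with $|V|\le2/\gamma$ and $Du\cdot V\le-1$. The forward trajectory of $z\in T\cap O$ exists for a time at most $u(z)$. Its length is at most $2u(z)/\gamma\le0.4\,\delta$, so it stays away from $\partial(3Q)$. Hence it converges to a point $\Pi(z)$ with $u=0$. Put $\Pi(z)=z$ where $u(z)=0$.

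The remaining length of a trajectory is at most $2u/\gamma$. Together with continuous dependence on initial values over compact time intervals, this shows that $\Pi$ is continuous. For interior $Q$ we can use $\theta$ in place of $\gamma$. ∎

The retraction may change $f$ by much more than $r$. For points of $Z$ we avoid this by moving inside $R$. The minimization below is of the type used in Ekeland's principle [7].

**Lemma 3.6** (transport). *Let $c$ be good for $Q$, and let $z\in Z\cap Q$ satisfy $|G(z)-c|\le r$. Then the component $T_0$ of $T$ containing $z$ contains a point $z'$ with $u(z')=0$ and $|f(z')-f(z)|\le33M^2r$.*

**Proof.** By Lemma 3.2 the point $z_1=z+r\xi$ belongs to $R\cap T_0$, and $h_j(z_1)\le-\theta r$ for all $j$. Put
$$\Delta(w,w')=A\rho(w,w')+\frac{|f(w)-f(w')|}{2M},\qquad\Phi(w)=|G(w)-c_0|+\tfrac14\Delta(w,z_1).$$
Let $z'$ minimize $\Phi$ over the compact set $R\cap T_0$. Then

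$$\Phi(z')\le\Phi(z_1)\le(M+3)r.\tag{6}$$

In particular $|\tilde G(z')-c|\le3\varepsilon$, so $z'$ is regular in $R$. All points of $R$ near $z'$ lie in $T$. They lie in $T_0$, because $T$ has finitely many components.

Suppose $G(z')\ne c_0$, and let $v$ be the unit vector in the direction of $c_0-G(z')$. Take $w\in R\cap T_0$ as in Definition 3.3, with $\tau$ small. The Taylor errors $G-\tilde G$ and $f-\tilde f$ are $1$-Lipschitz for $\rho$. Using (5), we get
$$|G(w)-c_0|\le|G(z')-c_0|-\tau+\frac\tau A,\qquad|f(w)-f(z')|\le M\tau+\frac{8M\tau}A\le2M\tau.$$
Thus $\Delta(w,z')\le2\tau$, and $\Phi(w)\le\Phi(z')-\tau+\tau/A+\tau/2<\Phi(z')$. This is impossible, so $G(z')=c_0$.

By (6), $\Delta(z',z_1)\le16Mr$. This gives the bound on $|f(z')-f(z)|$, and also $\rho(z',z_1)\le16Mr/A<\theta r$.

It remains to check feasibility. The function
$$\hat h_j=\eta_j+(h_j-\tilde h_j)=\max\{h_j,\ h_j-\tilde h_j-3\varepsilon\}$$
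majorizes $h_j$ and is $1$-Lipschitz for $\rho$. Moreover $\hat h_j(z_1)\le\max\{-\theta r,-2\varepsilon\}=-\theta r$. Therefore $h_j(z')\le0$. ∎

### 3.4. Heights of boundary points

Define
$$H(Q,c)=\{f(z)\mid z\in Z\cap Q,\ |G(z)-c|\le r\}\subset\mathbb R.$$

**Proposition 3.7.**

1. *For every $c$ we have $|H(Q,c)+r\mathbf B|\le C\delta^s$.*
2. *If $Q$ is settled for $c$, then $|H(Q,c)+r\mathbf B|\le Cr$.*

**Proof.** 1. By Lemma 3.2, $H(Q,c)$ lies within $\varepsilon$ of $\tilde f(R\cap T)$. Suppose that $\tilde f(R\cap T)$ contains an interval of radius $e$. Apply Lemma 2.3 to
$$\{(\tilde f(z),\ \iota(z),\ (\tilde G(z)-c)/\varepsilon)\mid z\in R\cap T\}.$$
We obtain a number $a$ and a curve $z(\cdot)$ in $R$ with $\tilde f(z(a'))=a'$, such that
$$|\tilde G(z(a'))-\tilde G(z(a))|+\rho(z(a),z(a'))\le C\varepsilon|a'-a|/e$$
for $a'$ near $a$. By (5), $1\le C\varepsilon/e$. Now apply Lemma 2.4 in dimension one.

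2. Put $C_1=33M^2+6M/\theta$. Fix a component $T_0$ of $T$, and consider the points $z\in Z\cap Q\cap T_0$ with $|G(z)-c|\le r$. We claim that no three of them satisfy
$$f(z_-)+(C_1+1)r<f(z)<f(z_+)-(C_1+1)r.$$

Suppose otherwise. Since $F(z)$ is not interior to $F(K)$, there is a point $(c_0,a_0)\notin F(K)$ within $r$ of $F(z)$. Then $|c_0-c|\le2r$. Let $\Pi$ be the map of Lemma 3.5 for this $c_0$.

The set $\Pi(T_0)$ is a connected subset of $K\cap G^{-1}(c_0)$. It contains points $z'_\pm$ with $|f(z'_\pm)-f(z_\pm)|\le C_1r$. Indeed, if $c$ is good, take the points of Lemma 3.6, which $\Pi$ fixes. If $Q$ is interior, take $z_\pm'=\Pi(z_\pm)$ and note that $u(z_\pm)\le3r$.

Thus $f(z'_-)<a_0<f(z'_+)$. By connectedness $f$ takes the value $a_0$ on $\Pi(T_0)$, so $(c_0,a_0)\in F(K)$. This contradiction proves the claim.

Hence the values of $f$ at the points considered all lie within $(C_1+1)r$ of their infimum or of their supremum. Since $T$ has a bounded number of components, the assertion follows. ∎

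**Proof of Theorem 3.1.** Fix $r\le\delta_0^s$ and $c\in\mathbb R^\ell$. Start with the dyadic cubes of side $\delta_0$ that meet $K_0$. If a cube of side $\delta$ is not settled for $c$ and $(\delta/2)^s\ge r$, replace it by those of its $2^N$ children that meet $K_0$. Repeat as long as possible.

The final cubes cover $K_0$. Each of them is settled for $c$ or satisfies $\delta^s<2^sr$. Their number is at most $C+2^N\mathcal N(c)$, where $\mathcal N(c)$ counts the dyadic cubes that meet $K_0$, have side in $[r^{1/s},\delta_0]$, and are not settled for $c$. By Proposition 3.7, the section of $F(Z)+r\mathbf B$ over $c$ has length at most $Cr(1+\mathcal N(c))$. It is empty for $c$ outside a fixed bounded set.

For $\kappa=2$ there are $O(\delta^{-N})$ cubes of side $\delta$ to consider. For $\kappa=1$ only the non-interior cubes count. For these, $3Q$ meets the set $\{\max_jh_j=0\}$, which lies in a Lipschitz graph by (2). So their number is $O(\delta^{1-N})$. In both cases the number is $O(\delta^{2-\kappa-N})$.

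Fubini's theorem and Lemma 3.4 now give, with sums over dyadic $\delta\in[r^{1/s},\delta_0]$,
$$|F(Z)+r\mathbf B|\le Cr\Big(1+\sum_\delta\delta^{2-\kappa-N}\delta^{s+\ell-1}\Big)=Cr\Big(1+\sum_\delta\delta^{s-d-\kappa}\Big)\le C\omega(r).\qquad∎$$

## 4. Marginal value functions

Let $X\subset\mathbb R^n$ be open, $n\ge1$. Let $g$, $h$, $\psi$ map $X\times\mathbb R^m$ into $\mathbb R^q$, $\mathbb R^p$, $\mathbb R$, respectively, with $d=m-q\ge0$. Define $B$ and $\varphi$ as in Section 1, with $\inf\emptyset=+\infty$, and put $\varphi_b=\min\{\varphi,b\}$ for $b\in\mathbb R$.

**Assumption (A):** $B$ is bounded on compact subsets of $X$.

**Assumption (B)** (joint MFCQ)**:** At each point $(x,t)$ of the graph of $B$, the full derivative $Dg(x,t)$ is onto, and there is $\zeta\in\mathbb R^n\times\mathbb R^m$ with $Dg(x,t)\zeta=0$ and $Dh_j(x,t)\zeta<0$ whenever $h_j(x,t)=0$.

Let $\kappa$ be the smaller of $2$ and the largest value of $q-\operatorname{rank}D_tg$ on the graph of $B$ (with $\kappa=0$ if the graph is empty). Since $Dg$ is onto, $\kappa\le\min\{n,q\}$.

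**Assumption (C):** $g,h,\psi$ are $C^1$ if $\kappa=0$, and $C^s$ with $s>1$ otherwise.

**Theorem 4.1** (mean oscillation). *Let (A), (B), (C) hold. For each compact $X_0\subset X$ and each $b\in\mathbb R$ there is $C$ such that, for small $r$,*
$$\int_{X_0}\operatorname{osc}(\varphi_b;x,r)\,dx\le C\omega(r),$$
*with $\omega$ given by (1). In particular, the integral is $O(r)$ if $\kappa=0$ or $s>d+\kappa$.*

**Proof.** By (A) the infimum is attained when $B(x)\ne\emptyset$, and the epigraph $E$ of $\varphi$ is closed in $X\times\mathbb R$. It is the image under $F(x,a,t)=(x,a)$ of the set
$$\{(x,a,t)\mid g(x,t)=0,\ h(x,t)\le0,\ \psi(x,t)-a\le0\}.$$
Near this set, the equation $g=0$ defines a manifold of dimension $n+1+d$, as smooth as the data. On this manifold the inequalities satisfy hypothesis 2 of Theorem 3.1: use $\zeta$ together with a large $a$-component.

A covector $(\nu,\nu_0)$ annihilates the range of the differential of $F$ on the manifold exactly when
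$$\nu_0=0,\qquad\nu=\pi D_xg,\qquad\pi D_tg=0$$
for some $\pi\in\mathbb R^q$. This $\pi$ is unique, since $Dg$ is onto. So the corank of $F$ equals $q-\operatorname{rank}D_tg$. Thus Theorem 3.1 applies in charts, with $\ell=n$ and the present $d$ and $\kappa$.

Let $X_1\subset X$ be a compact neighborhood of $X_0$, and let $\Gamma=\partial E\cap(X_1\times(-\infty,b])$. The feasible triples with $x\in X_1$ and $a\le b$ form a compact set. Cover it by finitely many compact pieces, each inside a chart. Every point of $\Gamma$ lies in $F(Z)$ for one of these pieces. Hence $|\Gamma+r\mathbf B|\le C\omega(r)$.

Let $x\in X_0$, and let $a$ lie strictly between the infimum and the supremum of $\varphi_b$ on $x+r\mathbf B$. Then $a<b$, and this ball contains points $x',x''$ with $\varphi(x')<a<\varphi(x'')$. The segment from $(x',a)$ to $(x'',a)$ meets $\Gamma$, so $(x,a)\in\Gamma+r\mathbf B$. Integration over $a$ and $x$ completes the proof. ∎

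**Corollary 4.2.** *Let (A), (B), (C) hold, with $\kappa=0$ or $s>d+\kappa$. Then:*

1. *each $\varphi_b$ is locally of bounded variation;*
2. *the discontinuities of $\varphi:X\to\mathbb R\cup\{+\infty\}$ form a set of $\sigma$-finite $\mathcal H^{n-1}$-measure;*
3. *on a closed cube in $X$, every Riemann sum of $\varphi_b$ with cells of diameter less than $r$ differs from the integral by $O(r)$.*

**Proof.** We have $|\varphi_b(x')-\varphi_b(x)|\le\operatorname{osc}(\varphi_b;x,r)$ for $|x'-x|<r$. This gives 3. It also gives $\int_{X_0}|\varphi_b(x+v)-\varphi_b(x)|\,dx\le C|v|$ for small $v$, which characterizes local bounded variation [1].

For $e>0$, let $X_e$ be the set of $x\in X_0$ with $\operatorname{osc}(\varphi_b;x,r)\ge e$ for all small $r$. The same inequality holds at every point of $X_e+r\mathbf B$. Theorem 4.1, applied on a neighborhood of $X_0$, gives $|X_e+r\mathbf B|\le Cr/e$. Hence $\mathcal H^{n-1}(X_e)<\infty$. Countably many choices of $X_0$, $b$ and $e$ give 2. ∎

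**Corollary 4.3** (right-hand side perturbations). *Let $g_0,h_0,\psi_0$ be of class $C^s$ on $\mathbb R^m$, with $s>d+2$, and let*
$$\varphi(x',x'')=\inf\{\psi_0(t)\mid g_0(t)=x',\ h_0(t)\le x''\}.$$
*If (A) holds, then the $O(r)$ estimate and the conclusions of Corollary 4.2 hold.*

**Proof.** The derivative of $g_0(t)-x'$ is onto, and increasing all entries of $x''$ provides the direction required in (B). ∎

**Remark 4.4.** For general parametrizations, (B) cannot be omitted, even for $C^\infty$ data. Take $\psi=0$, $h_1=|t|^2-1$, and a smooth $h_2(x)\ge0$ that vanishes exactly on a given closed set. Then $1-\varphi_1$ is the indicator function of that set.

## 5. Set-valued maps with given structures

Distance functions link $B$ with marginal functions, as in [10, Proposition 5.6]. They also transfer our estimate.

**Theorem 5.1** (stability of the feasible set). *Let $g,h$ satisfy (A), (B), (C). For compact $X_0\subset X$ and $e>0$, the set*
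$$\{x\in X_0\mid B(x')\not\subset B(x'')+e\mathbf B\ \text{ for some }x',x''\in x+r\mathbf B\}$$
*has measure $O(\omega(r))$. Consequently, $B$ is continuous*

1. *outside a set of $\sigma$-finite $\mathcal H^{n-1}$-measure, if $\kappa=0$ or $s>d+\kappa$;*
2. *almost everywhere, if $s>(d+\kappa)/2$.*

**Proof.** Choose a finite $e/3$-net $\{t_i\}$ for the union of the sets $B(x)$ over a compact neighborhood of $X_0$. Let $\varphi^i$ be the marginal function of $|t-t_i|^2$, truncated at the level $e^2$.

If $t\in B(x')\setminus(B(x'')+e\mathbf B)$ and $|t-t_i|\le e/3$, then $\varphi^i(x')\le e^2/9$ and $\varphi^i(x'')\ge4e^2/9$. Thus $\sum_i\operatorname{osc}(\varphi^i;x,r)\ge e^2/3$ on the set in question, and Theorem 4.1 bounds its measure.

By (A), $B$ is upper semi-continuous. If it is not lower semi-continuous at $x_0$, then for some $e$ there are points $x''$ arbitrarily close to $x_0$ with $B(x_0)\not\subset B(x'')+e\mathbf B$. For fixed $e$, the $r$-neighborhood of the set of such $x_0\in X_0$ has measure $O(\omega(r))$, by the first part applied on a neighborhood of $X_0$. Assertion 1 follows as in Corollary 4.2. Assertion 2 follows because $\omega(r)\to0$ in that case. ∎

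**Remark 5.2.** With equations, $B$ need not be lower robust, as the equation $x=0$ shows. The theorem does not require robustness.

## 6. Sharpness of the smoothness assumptions

**Theorem 6.1.** *Let $d\ge0$. In each of the following cases there are $C^s$ data on $X=\mathbb R^n$, with $q$ equations and $m=d+q$, that satisfy (A) and (B) and have the stated property.*

1. *Let $n,q\ge2$, $1<s<d+2$ and $\beta>\max\{0,\,2-(d+2)/s\}$. Then, along a sequence $r\to0$ and with some $c>0$,*
$$\int_{[-1,1]^n}|\varphi_1(x+re_1)-\varphi_1(x)|\,dx\ge cr^\beta,$$
*where $e_1$ is the first unit vector. For $\beta<1$, the function $\varphi_1$ is therefore not locally of bounded variation.*
2. *Let $n,q\ge2$ and $1<s<(d+2)/2$. Then $\varphi_1$ and $B$ are discontinuous on a set of positive measure.*
3. *Let $n,q\ge1$ and $1<s<d+1$. Then $\kappa=1$, the constraints are $C^\infty$, and $\varphi_1$ is not locally of bounded variation.*

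**Proof.** Adding unused parameters, or variables fixed by equations $t_i=0$, changes neither $d$ nor $\kappa$. So we take $n=q=2$ and $N=d+2$ in cases 1 and 2, and $n=q=1$ and $N=d+1$ in case 3. In all cases $t\in\mathbb R^N$, and the constraints are
$$x-f(t)=0,\qquad|t|^2\le2N,$$
with $f$ supported in $[0,1]^N$. Then (A) and (B) hold. We build $f$ by the Cantor-type method used for counterexamples to Sard's theorem (cf. [8, 3.4.4]).

Let $L$ be a large even integer. For a suitable $c_N>0$, the unit cube contains $L^2+1$ closed cubes of side $\lambda=c_NL^{-2/N}$ whose concentric doubles are disjoint and lie in its interior. Call $L^2$ of them *children* and the remaining one *spare*. Repeat the construction inside each child. Generation $j$ then consists of $L^{2j}$ cubes $P$ of side $\lambda^j$, each with a spare cube $P^*$. All spare cubes are pairwise disjoint.

For cases 1 and 2 let $\psi=0$, and choose numbers $\sigma_0=1$ and $0<\sigma_{j+1}<\sigma_j/L$. To each $P$ of generation $j$ we assign a square in $\mathbb R^2$ with side $\sigma_j$ and center $y_P$, starting with center $0$. To define the squares of its children, divide the square of $P$ into $L^2$ equal subsquares and use their centers.

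Fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on the unit cube and is supported in its double. Fix also a smooth map $\vartheta$ into $\mathbb R^2$, supported in the unit cube, whose image is the closed unit disc. Denote rescaled copies by subscripts. For $\epsilon\in\{0,1\}$ put
$$f=\sum_{j\ge0}\ \sum_{P\text{ of generation }j}\Big(\sum_{P'\text{ child of }P}(y_{P'}-y_P)\chi_{P'}+\epsilon\,\sigma_{j+1}\vartheta_{P^*}\Big).$$
The terms of one generation have disjoint supports. Hence $f$ is $C^s$ if $\sum_j\sigma_j\lambda^{-js}<\infty$.

On $P$, the terms of the earlier generations sum to $y_P$. So the image $E$ of $f$ is the union of three parts:

- the Cantor set determined by the squares;
- the segments $[y_P,y_{P'}]$;
- for $\epsilon=1$, the discs $D_P$ with center $y_P$ and radius $\sigma_{j+1}$.

Moreover, $1-\varphi_1$ is the indicator function of $E$.

*Case 1.* Increasing $s$ if necessary, we may assume that $N/2<s<N$, still with $\beta>2-N/s$. Take $\epsilon=1$ and $\sigma_j=\sigma^j$, where $\sigma=\lambda^s/2$. For large $L$ we have $\sigma\le1/(10L)$, so the Cantor set is null.

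Let $P$ have generation $j$, and put $r=\sigma^{j+1}$. Since $L$ is even, the disc $y_P+3r\mathbf B$ lies in the square of $P$ and misses the squares of its children. Inside this disc, $E$ therefore agrees with $D_P$ up to a null set. The points $x\in D_P$ with $x+re_1\notin D_P$ have area at least $r^2$. Thus the integral is at least
$$L^{2j}r^2=L^{-2}\,r^{\,2-2\log L/\log(1/\sigma)}.$$
As $L\to\infty$ the exponent tends to $2-N/s<\beta$. Fix $L$ large and let $j\to\infty$.

*Case 2.* Take $\epsilon=0$ and $\sigma_j=L^{-j}(1+2^{-j})/2$. Since $s<N/2$, we have $L\lambda^s>1$ for large $L$, so $f$ is $C^s$. The Cantor set is nowhere dense and has area $1/4$. By Baire's theorem $E$ has empty interior. Hence $\varphi_1$ and $B$ are discontinuous at every point of $E$.

*Case 3.* Enumerate the spare cubes. In the $i$-th one choose concentric balls $V_i'\subset V_i$, as rescaled copies of a fixed pair with different radii. Choose also a smooth function $w_i\ge0$, supported in this cube, with $1\le w_i\le2$ on $V_i$ and $w_i$ non-constant on $V_i'$. Put $f=\sum_ie_iw_i$, where the numbers $0<e_{i+1}<e_i/4$ decrease so fast that $f$ is $C^\infty$.

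Let $\chi_i\ge0$ be rescaled copies of one smooth bump, supported in $V_i$ and equal to $1$ on $V_i'$. Put $\psi=-\sum_ia_i\chi_i$, where $a_i=L^{-2j}$ if the $i$-th spare cube belongs to a cube of generation $j$. Since $s<N$, we have $L^2\lambda^s>1$ for large $L$, so $\psi$ is $C^s$.

Now $\varphi\le-a_i$ on the nondegenerate interval $f(V_i')\subset[e_i,2e_i]$. For $x\in(2e_{i+1},e_i)$, the set $B(x)$ is nonempty and misses every ball $V_{i'}$, so $\varphi(x)=0$. The essential variation of $\varphi_1$ near $0$ is therefore infinite, because $\sum_ia_i=\infty$. ∎

## 7. Conclusion

For locally bounded and sufficiently smooth problems, the joint MFCQ gives a quantitative form of stability. Truncated marginal functions may jump, but their mean oscillation has the same order as that of a Lipschitz function. Equations can destroy robustness, whereas their effect on this estimate is only to raise the smoothness that is required.

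Two points are not decided here. At $s=d+\kappa$ we obtain $r\log(1/r)$, and we do not know whether the logarithm is needed. For $\kappa=1$ we have shown that the threshold $d+1$ is sharp (for $d\ge1$), but not that the exponent below it is.

## 8. Summary of results

Assumptions (A), (B), (C) are in force, and $\varphi$ is truncated at a finite level.

| Corank $\kappa$ | Data | Mean oscillation (Theorem 4.1) | Sharpness (Theorem 6.1) |
|---|---|---|---|
| $0$ (always if $q=0$) | $C^1$ | $O(r)$ | |
| $1$ (at most $1$ if $\min\{n,q\}=1$) | $s>d+1$ | $O(r)$ | bounded variation can fail for $1<s<d+1$ |
| $1$ | $1<s<d+1$ | $O(r^{2-(d+1)/s})$ | not decided |
| $2$ | $s>d+2$ | $O(r)$ | bounded variation can fail for $1<s<d+2$ |
| $2$ | $(d+2)/2<s<d+2$ | $O(r^{2-(d+2)/s})$ | exponent is best possible |
| $2$ | $1<s<(d+2)/2$ | only $O(1)$ | discontinuities can have positive measure |
| $1$ or $2$ | $s=d+\kappa>1$ | $O(r\log(1/r))$ | logarithm not decided |
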